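\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The premiss-based rule beyond two premisses:\\ exact optimality and asymptotic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee of $n$ independent, equally competent voters judges $p$ premisses independently, and a Boolean function of the premisses, the \emph{doctrine}, determines the conclusion. A decision rule is scored by a weighted sum of its worst-case probabilities of a false positive and a false negative. Alabert, Farr\'e and Montes determined when the premiss-based rule is optimal for the conjunction of two premisses. We determine this for every monotone doctrine depending on all its premisses and every odd $n\ge5$. The rule is optimal among all rules, randomised ones included, if and only if the doctrine is ``at least $k$ premisses hold'' and two explicit inequalities are satisfied. For an arbitrary fixed doctrine, competence and weight, we also find the exact asymptotics of the optimal loss for large odd $n$. Up to a factor bounded in terms of the competence and the weight, the leading constant is the spectral sensitivity of the doctrine.
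\end{abstract}

{\small\textbf{Keywords}: Discursive dilemma, judgment aggregation, truth tracking, minimax rule, spectral sensitivity.}

\section{Introduction}
\subsection{Statement of the problem}
When a verdict rests on several premisses, a committee can vote on the verdict itself, or it can take a majority vote on each premiss and deduce the verdict. The second procedure is the \emph{premiss-based rule}. The two may disagree, a phenomenon known as the \emph{doctrinal paradox} or \emph{discursive dilemma}. If the premisses are matters of fact, one can compare these procedures, and all others, by how often they give the wrong verdict.

Alabert, Farr\'e and Montes \cite{AFM} did so for the conclusion $P_1\wedge P_2$. In their model each of $n$ voters, $n$ odd, judges each premiss correctly with probability $\theta>\frac12$, independently. The loss of a rule is $w$ times its worst-case probability of a false positive plus $1-w$ times its probability of a false negative. They found the optimal rule and proved that the premiss-based rule is optimal exactly when
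\begin{equation}\label{eq:AFM}
\theta\ge w\quad\text{and}\quad \eta+\eta^{-n}\ge\frac{2(1-w)}{w}\ ,\qquad\text{where }\eta:=\frac{\theta}{1-\theta}
\end{equation}
(Theorems 4.2 and 4.9 of \cite{AFM}).

Many doctrines are not conjunctions. A defendant may be liable if there was a contract and at least one of two breaches, that is, if $P_1\wedge(P_2\vee P_3)$. For such a doctrine the states of nature in which a rule errs most often depend on the rule, so the loss can no longer be minimised one voting outcome at a time. We keep the model and the criterion of \cite{AFM}, allow any number $p\ge2$ of premisses, and prove the following.

\begin{enumerate}
\item For the \emph{quota doctrines}, ``at least $k$ of the $p$ premisses hold'', there is an explicit optimal rule for every $n$. For odd $n$, two explicit inequalities decide whether the premiss-based rule is optimal (Theorem \ref{thm:quota}). The case $p=k=2$ is \eqref{eq:AFM}.
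\item There are no other cases among monotone doctrines. If such a doctrine depends on all its premisses and is not a quota doctrine, then the premiss-based rule is not optimal for any odd $n\ge5$, any $\frac12<\theta<1$ or any $0<w<1$ (Theorem \ref{thm:main}). This is our main result. The bound on $n$ does not depend on $p$.
\item For every doctrine, monotone or not, and fixed $\theta$ and $w$, we find the optimal loss up to a factor $1+o(1)$ as $n\to\infty$ through odd values (Theorem \ref{thm:asym}). The loss of the premiss-based rule is governed by the maximum degrees of a graph attached to the doctrine, and the optimal loss by its largest eigenvalue. We deduce exactly when the premiss-based rule is asymptotically optimal (Corollary \ref{cor:asym}).
\end{enumerate}

Optimality always refers to the class of all rules, which may be randomised and need not be monotone. The rule in the first result is deterministic and monotone. The limit in the third is attained by deterministic rules. In the second, a deterministic improvement exists once $n$ is large enough for the given doctrine and competence (Proposition \ref{pr:det}). The second result is false for $n=1$, and for $n=3$ we prove it only when $p\le3$ or $\eta^2\ge3p$.

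\subsection{Related literature}
\textbf{Truth-tracking.}
The paradox goes back to Kornhauser and Sager \cite{KS}, and its logical formulation to List and Pettit \cite{LP}. List \cite{List}, Bovens and Rabinowicz \cite{BR} and Hartmann et al.\ \cite{HPS} compare the reliability of particular procedures. Miyashita \cite{Miy} compares the premiss-based and conclusion-based procedures for general Boolean decision problems, and shows that the former is correct with probability tending to one. Bozbay et al.\ \cite{BDP} and de Clippel and Eliaz \cite{CE} study efficient aggregation by strategic voters who share a prior. The prior-free criterion used here is due to Alabert and Farr\'e \cite{AF}.

The closest work is \cite{AFM}, which remarks that its setting extends to longer conjunctions. Our Theorem \ref{thm:quota} develops its likelihood-ratio argument in a fairly direct way. The other two theorems need different methods.

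\textbf{Composite hypotheses.}
We use the classical duality between minimax rules and least favourable priors; see Berger \cite{Berger}. Quota doctrines correspond to the partial conjunction hypotheses of Benjamini and Heller \cite{BH}. The idea of improving a natural test by a non-monotone change on small regions goes back to Lehmann \cite{Leh}; see Wang and Owen \cite{WO}. Those works concern tests of a prescribed level.

\textbf{Boolean functions.}
Weinberger and Shayevitz \cite{WS} ask when a Boolean function, applied to a noisy copy of a uniformly random input, is the best predictor of its own value. This is the analogue of our question for one voter and a uniform prior. The eigenvalue in our third result is the \emph{spectral sensitivity} of Aaronson et al.\ \cite{ABKRT}. It underlies Huang's proof of the sensitivity conjecture \cite{Huang} and is equivalent to an earlier measure of Koutsoupias \cite{Kou}. We know of no earlier link between it and the minimax error of a committee.

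\subsection{Organisation of the paper}
Section \ref{sec:rules} introduces doctrines, their graphs and decision rules. Section \ref{sec:model} sets up the model and a test for optimality. The three theorems are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:concl} lists what remains open. Three auxiliary proofs are in the appendix.

\section{Doctrines and decision rules}\label{sec:rules}
A \emph{state} is a vector $\sigma\in S:=\{-1,1\}^p$, where $\sigma_j=1$ means that premiss $P_j$ is true. We identify $\sigma$ with the set of its true premisses, so that $|\sigma|$ is their number. We write $\sigma^j$ for $\sigma$ with coordinate $j$ reversed, and $h$ for the Hamming distance.

\begin{definition}
A \emph{doctrine} is a non-constant map $f\colon S\to\{0,1\}$. The states in $S_1:=f^{-1}(1)$ are \emph{positive} and those in $S_0:=f^{-1}(0)$ are \emph{negative}. The doctrine is \emph{monotone} if $\sigma\subseteq\tau$ implies $f(\sigma)\le f(\tau)$, and \emph{essential} if it depends on every coordinate. For $1\le k\le p$, the \emph{quota doctrine} $f_k$ is the indicator of $|\sigma|\ge k$.
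\end{definition}

Thus $f_p$ is the conjunction and $f_1$ the disjunction. The \emph{dual} of $f$ is $\sigma\mapsto1-f(-\sigma)$. Duality exchanges the roles of positive and negative states, and preserves the properties of being monotone, essential, or a quota doctrine.

Voter $i$ casts a ballot $v_i\in S$. The \emph{margin} on premiss $j$ is $d_j:=\sum_{i=1}^n v_{ij}$, and $d=(d_1,\dots,d_p)$. A \emph{decision rule} $r$ assigns to each profile of ballots a probability of accepting the conclusion. It is \emph{deterministic} if its values are $0$ or $1$. For odd $n$, the premiss-based rule is
\[
r_{pb}:=f(\operatorname{sign}d_1,\dots,\operatorname{sign}d_p)\ .
\]

\begin{definition}
The \emph{sensitivity graph} $G$ of $f$ has vertex set $S$ and an edge between $\sigma$ and $\sigma^j$ whenever $f(\sigma)\ne f(\sigma^j)$. We denote by $E$ its set of edges, written as pairs $(\sigma,\tau)\in S_0\times S_1$, and by $\dist$ its path distance. The maximum degrees on $S_0$ and $S_1$ are $s_0$ and $s_1$, and $s:=\max(s_0,s_1)$. The \emph{spectral sensitivity} $\lambda$ is the largest eigenvalue of the adjacency matrix of $G$.
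\end{definition}

The largest eigenvalue of a graph has a non-negative eigenvector and is at least that of any subgraph. In particular $\lambda\ge\sqrt s$, since $G$ contains a star with $s$ leaves.

For monotone $f$, call a state \emph{extremal} if it is a minimal positive state or a maximal negative state. Let $X$ be the set of states that are not extremal and have at least one neighbour in $G$. For a quota doctrine $X$ is empty. For the others, the next lemma shows that $X$ can be reached along edges of $G$ without any detour.

\begin{lemma}\label{lem:dist}
Let $f$ be monotone and not a quota doctrine. Then $X\neq\emptyset$, and every extremal state $\sigma$ satisfies $\dist(\sigma,X)\le h(\sigma,X)$.
\end{lemma}
\begin{proof}
By duality, assume that $\sigma$ is positive, and put $k=|\sigma|\ge1$. Let $H$ be the set of states of size $k-1$ or $k$. Each $y\in H$ can be reached from $\sigma$ inside $H$ in $h(\sigma,y)$ steps, by alternately deleting an element of $\sigma\setminus y$ and adding one of $y\setminus\sigma$. Fix an integer $t$ with $0\le t<\dist(\sigma,X)$, where the distance may be infinite.

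We claim that each $y\in H$ with $h(\sigma,y)\le t+1$ satisfies $f(y)=f_k(y)$ and $\dist(\sigma,y)=h(\sigma,y)$, and that it is extremal if $h(\sigma,y)\le t$. This holds for $y=\sigma$. Otherwise let $y'$ precede $y$ on a path as above. By induction, $y'$ is minimal positive of size $k$ or maximal negative of size $k-1$. In both cases $f(y)=f_k(y)\ne f(y')$, so $y'$ and $y$ are adjacent in $G$. If $h(\sigma,y)\le t$, then $y\notin X$ by the choice of $t$, and hence $y$ is extremal. The claim follows.

Now let $x$ be any state with $h(\sigma,x)\le t+1$. If $|x|\ge k$, delete elements of $x\setminus\sigma$ until the size is $k$. The resulting state is no farther from $\sigma$, so it is positive, and so is $x$. If $|x|\le k-1$, adding elements of $\sigma\setminus x$ shows in the same way that $x$ is negative. Thus $f=f_k$ within Hamming distance $t+1$ of $\sigma$.

Since $f\ne f_k$, the integer $t$ cannot be arbitrarily large. So $\dist(\sigma,X)$ is finite and $X\ne\emptyset$. Finally, if $h(\sigma,x)\le t$ and $x$ has a neighbour in $G$, then $f=f_k$ at both states. Hence $x\in H$, and $x$ is extremal. Therefore $h(\sigma,X)>t$, and we take $t=\dist(\sigma,X)-1$.
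\end{proof}

We also need a small improvement on $\lambda\ge\sqrt s$, proved in the appendix.

\begin{lemma}\label{lem:tree}
If $f$ is monotone, essential and not a quota doctrine, then $\lambda^2\ge s+1$.
\end{lemma}

\section{Probabilistic model and optimisation criterion}\label{sec:model}
\subsection{Probabilistic model}
The following hypotheses are in force throughout.
\begin{description}
\item[(H1)] \emph{Equal competence}: under the state $\sigma$, each $v_{ij}$ equals $\sigma_j$ with probability $\theta\in(\frac12,1)$.
\item[(H2)] \emph{Independence}: under each state, the $np$ variables $v_{ij}$ are independent.
\end{description}
Recall that $\eta=\theta/(1-\theta)>1$. Under $\sigma$, a profile with margins $d$ has probability $(\theta(1-\theta))^{np/2}\eta^{\langle\sigma,d\rangle/2}$. Averaging a rule over the profiles with the same margins therefore changes none of its error probabilities, and we may regard rules as functions of $d$. The law of $d$ is
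\begin{equation}\label{eq:law}
\PP_\sigma(d)=\prod_{j=1}^p b(\sigma_jd_j)\ ,\qquad b(t):=c(t)\,\eta^{t/2}\ ,\qquad c(t):=\binom{n}{\frac{n+t}2}\big(\theta(1-\theta)\big)^{n/2}\ .
\end{equation}
Here $t$ has the parity of $n$, $c(t)=c(-t)$, and $c(t)=0$ for $|t|>n$.

For odd $n$ and $\ell\in\mathbb Z$, put $T_\ell:=\sum_{t<2\ell}b(t)$. Then $\varepsilon:=T_0\in(0,\frac12)$ is the probability that the majority is wrong on a given premiss.

\begin{lemma}\label{lem:tail}
Fix $\theta$ and let $n\to\infty$ through odd values. Then $\varepsilon\to0$ and, for each fixed odd $t$ and integer $\ell$,
\[
c(t)/\varepsilon\to\omega:=\eta^{1/2}-\eta^{-1/2}\ ,\qquad T_\ell/\varepsilon\to\eta^{\ell}\ .
\]
\end{lemma}
\begin{proof}
The law of large numbers gives $\varepsilon\to0$. We have $c(t)\le c(1)$ and $c(t)/c(1)\to1$. By dominated convergence,
\begin{equation}\label{eq:geom}
\frac{T_\ell}{c(1)}\longrightarrow\sum_{t<2\ell,\ t\text{ odd}}\eta^{t/2}=\frac{\eta^\ell}{\omega}\ .
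\end{equation}
Both limits follow on comparing with $\ell=0$.
\end{proof}

\subsection{Optimisation criterion}
The error probability of $r$ under $\sigma$ is $\err_\sigma(r):=\sum_d\PP_\sigma(d)\,|r(d)-f(\sigma)|$. Given a weight $0<w<1$, the loss is
\[
L_w(r):=w\max_{\sigma\in S_0}\err_\sigma(r)+(1-w)\max_{\sigma\in S_1}\err_\sigma(r)\ .
\]
The two maxima are the worst-case probabilities of a false positive and of a false negative. For the rules considered in \cite{AFM} this is the loss used there, by Proposition 3.2 of that paper. A rule is \emph{optimal} if it attains $L_w^*:=\min_rL_w(r)$.

Let $\Pi_w$ be the set of probability distributions $\pi$ on $S$ with $\pi(S_0)=w$. For $\pi\in\Pi_w$ put
\[
F_i(d):=\sum_{\sigma\in S_i}\pi_\sigma\PP_\sigma(d)\quad(i=0,1)\ ,\qquad B(\pi):=\sum_d\min\{F_0(d),F_1(d)\}\ .
\]
The following is the standard saddle-point criterion.

\begin{proposition}\label{pr:saddle}
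We have $L^*_w=\max_{\pi\in\Pi_w}B(\pi)$. A rule $r$ is optimal if and only if some $\pi\in\Pi_w$ satisfies:
\begin{enumerate}[(i)]
\item if $\sigma\in S_i$ and $\pi_\sigma>0$, then $\sigma$ maximises $\err_\sigma(r)$ over $S_i$;
\item $r(d)=1$ when $F_1(d)>F_0(d)$, and $r(d)=0$ when $F_1(d)<F_0(d)$.
\end{enumerate}
In that case every optimal rule satisfies (i) and (ii) with the same $\pi$.
\end{proposition}
\begin{proof}
For all $r$ and $\pi$,
\[
B(\pi)\le\sum_d\big[r(d)F_0(d)+(1-r(d))F_1(d)\big]=\sum_\sigma\pi_\sigma\err_\sigma(r)\le L_w(r)\ .
\]
Equality on the left is (ii), and equality on the right is (i). The middle expression is affine in each of $r$ and $\pi$, which range over polytopes. Its minimum in $r$ is $B(\pi)$ and its maximum in $\pi$ is $L_w(r)$. The minimax theorem gives $\max B=\min L_w$, and all the assertions follow.
\end{proof}

For the premiss-based rule, condition (i) confines $\pi$ to the extremal states.

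\begin{lemma}\label{lem:slack}
Let $f$ be monotone and essential, and $n$ odd. If $\sigma\in S_i$ is not extremal, then
\[
\err_\sigma(r_{pb})\le\max_{\tau\in S_i}\err_\tau(r_{pb})-(1-2\varepsilon)\varepsilon^{p-1}\ .
\]
\end{lemma}
\begin{proof}
By duality take $i=0$. There is $j\notin\sigma$ with $\sigma^j\in S_0$. Passing from $\sigma$ to $\sigma^j$ raises the probability of $d_j>0$ from $\varepsilon$ to $1-\varepsilon$. So the error rises by $1-2\varepsilon$ times the probability that the other $p-1$ majorities make premiss $j$ decisive. As $f$ is essential, some pattern of those majorities does so, and each pattern has probability at least $\varepsilon^{p-1}$.
\end{proof}

\section{Main results}\label{sec:main}
\subsection{Quota doctrines}
Let $e_k$ be the $k$-th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For $u\in(0,\infty)^p$ define
\[
R_k(u):=\frac{e_k(u)/\binom pk}{e_{k-1}(u)/\binom p{k-1}}=\frac{k}{p-k+1}\cdot\frac{e_k(u)}{e_{k-1}(u)}\ .
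\]

\begin{theorem}\label{thm:quota}
Let $f=f_k$, $n\ge1$, $\frac12<\theta<1$ and $0<w<1$.
\begin{enumerate}[a)]
\item The deterministic rule $r^*$ that accepts the conclusion exactly when
\[
R_k(\eta^{d_1},\dots,\eta^{d_p})>\frac w{1-w}
\]
is optimal. It is symmetric and non-decreasing in the margins. Every optimal rule agrees with it wherever the two sides differ.
\item For odd $n$, the premiss-based rule is optimal if and only if
\begin{equation}\label{eq:region}
R_k(\underbrace{\eta^n,\dots,\eta^n}_{k-1},\underbrace{\eta^{-1},\dots,\eta^{-1}}_{p-k+1})\ \le\ \frac w{1-w}\ \le\ R_k(\underbrace{\eta,\dots,\eta}_{k},\underbrace{\eta^{-n},\dots,\eta^{-n}}_{p-k})\ .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The derivative $\partial R_k/\partial u_j$ has the sign of $e_{k-1}^2-e_ke_{k-2}$, evaluated at the other $p-1$ variables. This is non-negative by Newton's inequalities \cite{HLP}. Hence $R_k$ and $r^*$ are symmetric and non-decreasing.

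The margins are independent, and $d_j$ increases stochastically when $\sigma_j$ changes from $-1$ to $1$. So the probability that $r^*$ accepts is a non-decreasing function of $|\sigma|$. Let $\pi$ spread the mass $w$ uniformly over the states of size $k-1$, and the mass $1-w$ over those of size $k$. Then (i) of Proposition \ref{pr:saddle} holds for $r^*$. By \eqref{eq:law},
\[
\frac{F_1(d)}{F_0(d)}=\frac{1-w}{w}\,R_k(\eta^{d_1},\dots,\eta^{d_p})\ ,
\]
so (ii) holds too. This proves a).

The rule $r_{pb}$ is also symmetric and non-decreasing, so it satisfies (i) with this $\pi$. It is therefore optimal if and only if it satisfies (ii). By monotonicity, the left side of \eqref{eq:region} is the maximum of $R_k$ on $\{r_{pb}=0\}$ and the right side is its minimum on $\{r_{pb}=1\}$. This proves b).
\end{proof}

For the conjunction, $R_p$ is the harmonic mean, and \eqref{eq:region} reads
\[
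\theta\ge w\quad\text{and}\quad\eta+(p-1)\eta^{-n}\ge\frac{p(1-w)}w\ .
\]
With $p=2$ we recover \eqref{eq:AFM}.

\begin{corollary}\label{cor:alln}
For $f=f_k$, the premiss-based rule is optimal for all odd $n$ if and only if
\[
\frac k\eta\le\frac w{1-w}\le\frac\eta{p-k+1}\ .
\]
\end{corollary}
\begin{proof}
As $n$ grows, the left side of \eqref{eq:region} is non-decreasing with limit $k/\eta$. The right side is non-increasing with limit $\eta/(p-k+1)$.
\end{proof}

\subsection{Monotone doctrines}
\begin{theorem}\label{thm:main}
Let $f$ be a monotone and essential doctrine, let $n\ge5$ be odd, and let $\frac12<\theta<1$ and $0<w<1$. The premiss-based rule is optimal if and only if $f$ is a quota doctrine $f_k$ and \eqref{eq:region} holds.

The same is true for $n=3$, provided that $p\le3$ or $\eta^2\ge3p$.
\end{theorem}

We derive this from two lemmas that pull in opposite directions. The first says that optimality of $r_{pb}$ forces the competence to be large in terms of $p$. The second says that, unless $f$ is a quota doctrine, it also forces the competence to be small. Write $\chi:=2f-1$ and
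\[
\zeta(\rho):=\frac{\eta^{\rho+1}-1}{\eta^\rho-\eta}>1\qquad(\rho>1)\ .
\]

\begin{lemma}\label{lem:sign}
Let $f$ be monotone and essential, and let $3\le N\le n$ with $N$ and $n$ odd. Put $\zeta=\zeta(N)$. If $r_{pb}$ is optimal, then:
\begin{enumerate}[a)]
\item there is $\pi\in\Pi_w$, supported on extremal states, such that
\[
m(x):=\sum_{\sigma\in S}\chi(x)\chi(\sigma)\,\pi_\sigma\,\eta^{-Nh(x,\sigma)}
\]
is non-negative on $S$, and $m(y)\le\zeta\,m(x)$ whenever $x$ and $y$ are adjacent in $G$;
\item $\lambda\le\zeta$;
\item $p\le2s-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\pi$ from Proposition \ref{pr:saddle}. By Lemma \ref{lem:slack} it is supported on extremal states. For $d\in\mathbb R^p$ define
\[
Q(d):=\sum_\sigma\chi(\sigma)\pi_\sigma\,\eta^{\langle\sigma,d\rangle/2}=\eta^{-(d_1+\dots+d_p)/2}\sum_\sigma\chi(\sigma)\pi_\sigma\prod_{j\in\sigma}u_j\ ,\qquad u_j:=\eta^{d_j}\ .
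\]
The last sum is a non-zero polynomial in $u$, so the zero set of $Q$ is closed and has empty interior. At margin vectors, $Q$ has the sign of $F_1-F_0$. We claim that, for each state $x$,
\begin{equation}\label{eq:sign}
\chi(x)\,Q(d)\ge0\qquad\text{whenever }1\le x_jd_j\le N\text{ for all }j\ .
\end{equation}
At the corners of this box the claim is condition (ii). It extends to the whole box because the polynomial is affine in each $u_j$.

For $\rho\in(1,N]^p$ put $m_\rho(x):=\chi(x)Q(\rho_1x_1,\dots,\rho_px_p)\ge0$. A direct check gives
\begin{equation}\label{eq:interp}
\eta^{\pm1/2}=A_j\Big(\eta^{\pm\rho_j/2}+\frac{\eta^{\mp\rho_j/2}}{\zeta(\rho_j)}\Big)\ ,\qquad A_j:=\frac{\eta^{(\rho_j+1)/2}-\eta^{-(\rho_j+1)/2}}{\eta^{\rho_j}-\eta^{-\rho_j}}>0\ .
\end{equation}
Fix $x$ and let $J=\{j:f(x^j)\ne f(x)\}$. For $I\subseteq J$, let $x^I$ be $x$ with the coordinates in $I$ reversed. Monotonicity gives $f(x^I)\ne f(x)$ whenever $I\ne\emptyset$. Apply \eqref{eq:sign} with $d_j=x_j$ for $j\in J$ and $d_j=\rho_jx_j$ otherwise, and expand each coordinate in $J$ by \eqref{eq:interp}. We obtain
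\[
m_\rho(x)\ge\sum_{\emptyset\ne I\subseteq J}m_\rho(x^I)\prod_{j\in I}\zeta(\rho_j)^{-1}\ .
\]
Keeping only the singletons $I$, and writing $y\sim x$ for adjacency in $G$,
\begin{equation}\label{eq:super}
\sum_{y\sim x}m_\rho(y)\le\max_j\zeta(\rho_j)\cdot m_\rho(x)\ .
\end{equation}

For $\rho=(N,\dots,N)$ we have $m_\rho=\eta^{Np/2}m$, and a) follows.

For $\rho$ in a dense subset of $(1,N]^p$, all the values $m_\rho(x)$ are strictly positive. For such $\rho$, take the scalar product of \eqref{eq:super} with a non-negative eigenvector for $\lambda$. This gives $\lambda\le\max_j\zeta(\rho_j)$. Letting $\rho\to(N,\dots,N)$ proves b).

For c), suppose there is a number $a$ such that $|\tau|\le a\le|\sigma|$ for all positive $\tau$ and negative $\sigma$ in the support of $\pi$. With $\mathbf 1=(1,\dots,1)$, every term of
\[
\eta^{-t(a-p/2)}Q(d+t\mathbf 1)=\sum_\sigma\chi(\sigma)\pi_\sigma\,\eta^{\langle\sigma,d\rangle/2}\,\eta^{t(|\sigma|-a)}
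\]
is then non-increasing in $t$. If $d\in[-3,-1]^p$, then by \eqref{eq:sign} the sum is at most $0$ at $t=0$ and at least $0$ at $t=4$. Hence $Q$ vanishes on $[-3,-1]^p$, which is impossible. So there are a minimal positive $\tau$ and a maximal negative $\sigma$ with $|\tau|\ge|\sigma|+1$. Their degrees are $|\tau|$ and $p-|\sigma|$, whence $2s\ge p+1$.
\end{proof}

\begin{lemma}\label{lem:loop}
Under the hypotheses of Lemma \ref{lem:sign}, suppose that $r_{pb}$ is optimal and that $f$ is not a quota doctrine. Then $\gamma:=\zeta\eta^{-N}$ satisfies
\begin{equation}\label{eq:loop}
2(1+\gamma)^p-\gamma\ge3\ .
\end{equation}
In particular, $p\gamma>0.4$.
\end{lemma}
\begin{proof}
Take $\pi$ and $m$ from Lemma \ref{lem:sign}. The idea is that $m$ is small on $X$, where $\pi$ vanishes, and that this smallness spreads along $G$ to the support of $\pi$. By Lemma \ref{lem:dist}, $X\ne\emptyset$. Put
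\[
M:=\max_{x\in X}m(x)\ ,\qquad Z:=\max_{\sigma\in S}\pi_\sigma\zeta^{-h(\sigma,X)}>0\ ,\qquad\kappa:=(1+\gamma)^p-1\ .
\]
For each $\sigma$ we have $\kappa=\sum_{\tau\ne\sigma}\gamma^{h(\sigma,\tau)}$. By the triangle inequality,
\begin{equation}\label{eq:term}
\pi_\tau\,\eta^{-Nh(\sigma,\tau)}\le Z\,\zeta^{h(\sigma,X)}\,\gamma^{h(\sigma,\tau)}\qquad\text{for all }\sigma,\tau\in S\ .
\end{equation}

Let $x\in X$. In the sum defining $m(x)$, the term of $x$ itself is zero, and the term of a neighbour of $x$ in $G$ is non-positive. Bounding the remaining terms by \eqref{eq:term} gives
\[
M\le Z(\kappa-\gamma)\ .
\]

Let $\sigma$ attain the maximum $Z$. Since $\pi_\sigma>0$, it is extremal. By Lemma \ref{lem:dist}, a path in $G$ of length at most $h(\sigma,X)$ joins it to $X$. Lemma \ref{lem:sign}\,a) then gives $m(\sigma)\le\zeta^{h(\sigma,X)}M$. Using \eqref{eq:term} again,
\[
Z\zeta^{h(\sigma,X)}=\pi_\sigma\le m(\sigma)+\sum_{\tau\ne\sigma}\pi_\tau\eta^{-Nh(\sigma,\tau)}\le\zeta^{h(\sigma,X)}(M+Z\kappa)\ .
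\]
Hence $Z\le Z(2\kappa-\gamma)$, which is \eqref{eq:loop}. Finally, \eqref{eq:loop} implies $\exp(p\gamma)\ge\frac32$, and $\log\frac32>0.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:quota} settles the quota doctrines. Suppose that $f$ is not one of them and that $r_{pb}$ is optimal. For $p=2$ there is no such $f$. For $p=3$, the only possibility up to duality and relabelling is $P_1\wedge(P_2\vee P_3)$; the appendix shows that it violates \eqref{eq:sign} with $N=3$. So let $p\ge4$, and put $z:=\eta^2$.

If $n=3$ and $z\ge3p$, take $N=3$. Then $\zeta=\eta+\eta^{-1}$ and $p\gamma=\frac pz(1+\frac1z)\le\frac13\cdot\frac{13}{12}<0.4$, contradicting Lemma \ref{lem:loop}.

If $n\ge5$, take $N=5$. Then $\zeta=y-y^{-1}$ with $y=\eta+\eta^{-1}$, so $\zeta$ is increasing in $z>1$. Moreover,
\[
\zeta^2=z+\frac1z+\frac z{(z+1)^2}\ ,\qquad\gamma=\frac1{z^2}\Big(1+\frac1{z+z^2}\Big)\ .
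\]
Lemma \ref{lem:sign}\,c) gives $p\le2s-1$, so $s\ge3$. Lemmas \ref{lem:tree} and \ref{lem:sign}\,b) give $\zeta^2\ge s+1$. At $z=s+\frac12$, the expression for $\zeta^2$ is at most $s+\frac12+\frac27+\frac{14}{81}<s+1$. Therefore $z>s+\frac12\ge\frac72$, and
\[
\gamma<\frac{1.064}{(s+\frac12)^2}\ .
\]
If $s=3$, then $p\le5$ and $\gamma<0.087$. The left side of \eqref{eq:loop} increases with $p$ and $\gamma$, so it is below $2\cdot1.087^5-0.087<2.95$. If $s\ge4$, then
\[
p\gamma<1.064\,\frac{2s-1}{(s+\frac12)^2}\le1.064\cdot\frac{28}{81}<0.37\ .
\]
Both cases contradict Lemma \ref{lem:loop}.
\end{proof}

This proof does not exhibit a better rule. For large committees the appendix constructs one that needs no randomisation and works for all weights at once.

\begin{proposition}\label{pr:det}
Let $f$ be monotone, essential and not a quota doctrine, and fix $\theta$. For all sufficiently large odd $n$, some deterministic rule has worst-case probabilities of a false positive and of a false negative that are both strictly smaller than those of $r_{pb}$.
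\end{proposition}

\subsection{Arbitrary doctrines and large committees}
We now measure how much the premiss-based rule loses. For $a,a'\ge0$ define
\[
\varphi(a,a'):=\inf_{\ell\in\mathbb Z}\big(a\eta^{-\ell}+a'\eta^{\ell}\big)\ ,\qquad\text{and put}\qquad\Lambda:=\max_{\pi\in\Pi_w}\sum_{(\sigma,\tau)\in E}\varphi(\pi_\sigma,\pi_\tau)\ .
\]
Let $\varphi_K$ be the minimum over $|\ell|\le K$ only. If $a,a'\le1$, replacing an $\ell$ outside this range by the nearer of $\pm K$ increases $a\eta^{-\ell}+a'\eta^\ell$ by at most $\eta^{-K}$. Hence
\begin{equation}\label{eq:phiK}
\varphi\le\varphi_K\le\varphi+\eta^{-K}\qquad\text{on }[0,1]^2\ .
\end{equation}
In particular $\varphi$ is continuous there, and the maximum defining $\Lambda$ exists. It does not depend on $n$.

\begin{theorem}\label{thm:asym}
Fix any doctrine $f$ on $p\ge2$ premisses, $\frac12<\theta<1$ and $0<w<1$. As $n\to\infty$ through odd values,
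\[
\frac{L_w^*}{\varepsilon}\longrightarrow\Lambda\ ,\qquad\frac{L_w(r_{pb})}{\varepsilon}\longrightarrow ws_0+(1-w)s_1\ .
\]
The first limit also holds for the least loss of a deterministic rule. Moreover,
\begin{equation}\label{eq:spectral}
2\sqrt{w(1-w)}\;\lambda\ \le\ \Lambda\ \le\ \sqrt{\frac{w(1-w)}{\theta(1-\theta)}}\;\lambda\ .
\end{equation}
\end{theorem}

The ratio of the two bounds in \eqref{eq:spectral} depends only on $\theta$, and tends to $1$ as $\theta\to\frac12$.

\begin{proof}
Two or more majorities are wrong with probability $O(\varepsilon^2)$. Hence $\err_x(r_{pb})=\deg(x)\varepsilon+O(\varepsilon^2)$, which gives the second limit.

Fix an integer $K\ge1$. To an edge $e=(\sigma,\tau)\in E$ with $\tau=\sigma^j$ we attach the set of margin vectors
\[
D_e:=\{d:\ |d_j|<2K,\ \ \sigma_id_i>2K\text{ for all }i\ne j\}\ .
\]
These sets are pairwise disjoint.

\emph{Lower bound.} Let $\pi$ attain $\Lambda$. On $D_e$ we have $\min(F_0,F_1)\ge\min(\pi_\sigma\PP_\sigma,\pi_\tau\PP_\tau)$. Summing with $t=\tau_jd_j$, Proposition \ref{pr:saddle} and \eqref{eq:law} give
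\[
L_w^*\ge B(\pi)\ge(1-T_K)^{p-1}\sum_{(\sigma,\tau)\in E}\ \sum_{|t|<2K,\ t\text{ odd}}c(t)\min\{\pi_\sigma\eta^{-t/2},\pi_\tau\eta^{t/2}\}\ .
\]
Divide by $\varepsilon$, let $n\to\infty$ using Lemma \ref{lem:tail}, and then let $K\to\infty$. This yields $\liminf L^*_w/\varepsilon\ge\Lambda$, because
\[
\omega\sum_{t\text{ odd}}\min\{a\eta^{-t/2},a'\eta^{t/2}\}=\varphi(a,a')\ .
\]
To check the identity, choose the first entry of the minimum for $t>2\ell$ and the second for $t<2\ell$. By \eqref{eq:geom}, this bounds the left side above by $a\eta^{-\ell}+a'\eta^\ell$. If $aa'>0$, some $\ell$ makes every choice correct. If $aa'=0$, both sides vanish.

\emph{Upper bound.} For a vector of thresholds $\boldsymbol\ell=(\ell_e)\in\{-K,\dots,K\}^E$ and a state $x$, put
\[
g_x(\boldsymbol\ell):=\sum_{e\ni x}\eta^{\chi(x)\ell_e}\ .
\]
For every $\pi\in\Pi_w$, by \eqref{eq:phiK},
\[
\min_{\boldsymbol\ell}\sum_x\pi_xg_x(\boldsymbol\ell)=\sum_{(\sigma,\tau)\in E}\varphi_K(\pi_\sigma,\pi_\tau)\le\Lambda+|E|\eta^{-K}\ .
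\]
By the minimax theorem, one probability distribution on the vectors $\boldsymbol\ell$ achieves this bound in expectation for all $\pi$. Approximating it by a rational distribution, we get a list $\boldsymbol\ell^0,\dots,\boldsymbol\ell^{q-1}$, independent of $n$, whose averages $\bar g_x:=\frac1q\sum_\nu g_x(\boldsymbol\ell^\nu)$ satisfy
\begin{equation}\label{eq:list}
w\max_{x\in S_0}\bar g_x+(1-w)\max_{x\in S_1}\bar g_x\le\Lambda+(|E|+1)\eta^{-K}\ .
\end{equation}

For each $j$ fix a premiss other than $j$, and let $\nu_j$ be the number of votes in its favour, reduced modulo $q$. Under every state, $\nu_j$ is independent of $d_j$. Its law tends to the uniform one, since $|1-\theta+\theta\xi|<1$ for each root of unity $\xi\ne1$. Define a deterministic rule $r$ as follows. On $D_e$, where $e=(\sigma,\tau)$ and $\tau=\sigma^j$, it accepts if and only if
\[
\tau_jd_j>2\ell_e^{\,\nu_j}\ .
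\]
Outside the sets $D_e$ it agrees with $r_{pb}$.

Let $x$ be the true state, and call premiss $i$ \emph{doubtful} if $x_id_i<2K$. This has probability $T_K=O(\varepsilon)$, so two or more premisses are doubtful with probability $O(\varepsilon^2)$. If none is doubtful, $r$ is correct. Suppose that only $j$ is doubtful. Then the vector of majorities is $x$ or $x^j$, and $d$ can lie in $D_e$ only if $e$ joins $x$ and $x^j$. So $r$ is correct unless these two states form an edge $e$ of $G$. In that case $r$ errs exactly when $x_jd_j<2\chi(x)\ell_e^{\,\nu_j}$. Writing $j(e)$ for the direction of $e$,
\[
\err_x(r)\le\sum_{e\ni x}\sum_{\nu=0}^{q-1}\PP_x(\nu_{j(e)}=\nu)\,T_{\chi(x)\ell_e^\nu}+O(\varepsilon^2)=(\bar g_x+o(1))\,\varepsilon\ ,
\]
by Lemma \ref{lem:tail}. Now \eqref{eq:list} gives $\limsup L_w(r)/\varepsilon\le\Lambda+(|E|+1)\eta^{-K}$. As $K$ is arbitrary, the first limit holds both for all rules and for deterministic ones.

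\emph{Spectral bounds.} For $a,a'>0$,
\[
a\eta^{-\ell}+a'\eta^\ell=2\sqrt{aa'}\,\cosh\Big(\ell\log\eta+\tfrac12\log\tfrac{a'}a\Big)\ ,
\]
and some $\ell$ makes the argument of $\cosh$ at most $\frac12\log\eta$ in absolute value. Since $\eta^{1/2}+\eta^{-1/2}=(\theta(1-\theta))^{-1/2}$, we get
\[
2\sqrt{aa'}\le\varphi(a,a')\le\sqrt{\frac{aa'}{\theta(1-\theta)}}\ ,
\]
which also holds when $aa'=0$. Finally, $\lambda$ is the largest singular value of the $S_0\times S_1$ block of the adjacency matrix, and it has non-negative singular vectors. Hence
\[
\max_{\pi\in\Pi_w}\sum_{(\sigma,\tau)\in E}\sqrt{\pi_\sigma\pi_\tau}=\sqrt{w(1-w)}\;\lambda\ ,
\]
and \eqref{eq:spectral} follows.
\end{proof}

\begin{corollary}\label{cor:asym}
In the setting of Theorem \ref{thm:asym}, $L_w(r_{pb})/L_w^*\to1$ if and only if both of the following hold:
\begin{enumerate}[a)]
\item in some connected component of $G$, all negative states have degree $s_0$ and all positive states have degree $s_1$;
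\item $\displaystyle\frac1\eta\le\frac{ws_0}{(1-w)s_1}\le\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The expression $a\eta^{-\ell}+a'\eta^\ell$ is convex in $\ell$. Comparing $\ell=0$ with $\ell=\pm1$ shows that $\varphi(a,a')\le a+a'$, with equality exactly when $a\le\eta a'$ and $a'\le\eta a$. Thus, for $\pi\in\Pi_w$,
\[
\sum_{(\sigma,\tau)\in E}\varphi(\pi_\sigma,\pi_\tau)\le\sum_x\pi_x\deg(x)\le ws_0+(1-w)s_1\ .
\]
The ratio tends to $1$ if and only if some $\pi$ gives equality throughout. This means that $\pi$ is supported on states of maximum degree in their class, and that $\pi_\sigma\le\eta\pi_\tau$ and $\pi_\tau\le\eta\pi_\sigma$ on every edge.

The support of such a $\pi$ is a union of components, which gives a). Summing the two inequalities over all edges gives b). Conversely, spread the masses $w$ and $1-w$ uniformly over the two sides of a component as in a). Counting its edges from each side shows that $\pi_\sigma/\pi_\tau=ws_0/((1-w)s_1)$ on all of them, so b) gives equality.
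\end{proof}

\section{Computations and examples}\label{sec:ex}
For a quota doctrine, the optimal verdict is read from two coefficients of the polynomial $\prod_j(1+\eta^{d_j}t)$ in $t$. This takes $O(p^2)$ arithmetic operations once the numbers $\eta^{d_j}$ are known, and no enumeration of rules is needed. The following examples show the different behaviours that the premiss-based rule can have.

\begin{example}
Take $w=\frac12$ and $f=f_k$, so that $s=\max(k,p-k+1)$. By Corollary \ref{cor:alln}, the premiss-based rule is optimal for all odd $n$ exactly when $\theta\ge s/(s+1)$. The bound is $\frac23$ for two premisses out of two, as in \cite{AFM}, and also for two out of three. It is $p/(p+1)$ for the conjunction of $p$ premisses. \qed
\end{example}

\begin{example}
Take $w=\frac12$. For every doctrine, Theorem \ref{thm:asym} gives
\[
\lim_{n}\frac{L_w(r_{pb})}{L_w^*}\le\frac s\lambda\le\sqrt p\ .
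\]
For the conjunction, $s_0=1$, $s_1=p$ and $\lambda=\sqrt p$, so the limit is at least $\sqrt{\theta(1-\theta)}\,(p+1)/\sqrt p$. For fixed $\theta$, the largest limiting ratio over all doctrines on $p$ premisses is therefore of exact order $\sqrt p$. \qed
\end{example}

\begin{example}
For $P_1\wedge(P_2\vee P_3)$, the graph $G$ consists of a path on five vertices, a single edge and an isolated vertex. Here $s_0=s_1=2$ and no component is $2$-regular. So for every $\theta$ and $w$, the limit of $L_w(r_{pb})/L^*_w$ is strictly greater than $1$. \qed
\end{example}

\begin{example}\label{ex:one}
Consider $(P_1\vee P_2)\wedge(P_3\vee P_4)$ with $w=\frac12$. Again $s_0=s_1=2$, but now the four singletons and the four minimal positive states form a component that is a cycle. The premiss-based rule is thus asymptotically optimal, although by Theorem \ref{thm:main} it is not optimal for any odd $n\ge5$.

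For $n=1$ it is optimal. Give mass $\frac18$ to each minimal positive state, and mass $\frac14$ to each of the maximal negative states $\{1,2\}$ and $\{3,4\}$. Condition (i) of Proposition \ref{pr:saddle} holds by symmetry and Lemma \ref{lem:slack}. With $u_j=\eta^{d_j}$, the difference $F_1-F_0$ has the sign of
\[
(u_1+u_2)(u_3+u_4)-2u_1u_2-2u_3u_4\ .
\]
On $d\in\{-1,1\}^4$ this is positive if $d_1\ne d_2$ and $d_3\ne d_4$, negative if $d_1=d_2\ne d_3=d_4$, and zero otherwise. So (ii) holds as well. \qed
\end{example}

\section{Conclusions and discussion}\label{sec:concl}
The optimality region found in \cite{AFM} has a counterpart for each quota doctrine. For odd committees of at least five members, it has none for any other monotone and essential doctrine. In large committees an asymptotically optimal rule can follow the majorities except when exactly one premiss is both close and decisive. The threshold for that premiss then depends on the votes on the others.

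We close with one extension and two open questions.
\begin{itemize}
\item \emph{Unequal competences.} Suppose voter $i$ has competence $\theta_i\in(\frac12,1)$ on all premisses. Theorem \ref{thm:quota}\,a) holds with the same proof after replacing $\eta^{d_j}$ by $\prod_i(\theta_i/(1-\theta_i))^{v_{ij}}$. This is the weighting of Nitzan and Paroush \cite{NP}. Our proofs of the other two theorems use equal competences.
\item \emph{Three voters.} Example \ref{ex:one} shows that Theorem \ref{thm:main} fails for $n=1$. The only odd case left open is $n=3$ with $p\ge4$ and $\eta^2<3p$.
\item \emph{Restricted classes of rules.} The rules built for Proposition \ref{pr:det} and Theorem \ref{thm:asym} need not be monotone in the votes. For doctrines other than quotas, we have not determined when the premiss-based rule is best among monotone rules, or among deterministic rules for small $n$.
\end{itemize}

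\section*{Appendix}
$\bullet$ \emph{Proof of Lemma \ref{lem:tree}:}

By duality, assume that some positive state $x$ has degree $s$. A minimal positive state $U\subseteq x$ contains every $j$ with $f(x^j)=0$, and has degree $|U|$. Hence $|U|=s$.

As $f$ is essential and is not the conjunction, some positive state $V$ does not contain $U$. Choose it with $|V\setminus U|$ least. Minimality of $U$ gives $V\setminus U\ne\emptyset$. Pick $y\in V\setminus U$ and put $W:=(U\cup V)\setminus\{y\}$. We write $+$ and $-$ for adding and deleting an element. The state $W$ is positive. For each $j\in U$, the state $W-j$ is negative, by the choice of $V$.

Let $J$ be the set of $j\in U$ for which $W-j+y$ is positive. It contains $U\setminus V$, so $a:=|J|\ge1$. For $j\in J$ and $i\in U\setminus J$, the state $W-j-i+y$ is negative, since it is contained in $W-i+y$. Thus $G$ contains the tree formed by the edges
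\[
W\sim W-i\ ,\qquad W\sim W-j\sim W-j+y\sim W-j-i+y\qquad(j\in J,\ i\in U\setminus J)\ .
\]
With $\mu:=\sqrt{s+1}$, give its vertices the following values:
\[
\begin{array}{c|c|c|c|c}
W&W-i&W-j&W-j+y&W-j-i+y\\\hline
a\mu&a&a+1&\mu&1
\end{array}
\]
The sums over neighbours in the tree are, respectively, $a(s+1)$, $a\mu$, $(a+1)\mu$, $s+1$ and $\mu$. So this is an eigenvector of the tree with eigenvalue $\mu$, and $\lambda\ge\mu$. \qed

\medskip\noindent
$\bullet$ \emph{Proof that $P_1\wedge(P_2\vee P_3)$ violates \eqref{eq:sign} with $N=3$ (Theorem \ref{thm:main}):}

The minimal positive states are $\{1,2\}$ and $\{1,3\}$. The maximal negative states are $\{1\}$ and $\{2,3\}$. Averaging $\pi$ with its image under the exchange of premisses $2$ and $3$ preserves \eqref{eq:sign}. After this, $Q$ is a positive multiple of
\[
u_2+u_3-\beta\,u_2u_3/u_1-\alpha
\]
for some constants $\alpha$ and $\beta$. Apply \eqref{eq:sign} at $d=(1,1,-3)$, $(1,3,3)$, $(-1,3,-3)$ and $(3,-1,-1)$:
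\[
\eta+\eta^{-3}-\beta\eta^{-3}\ge\alpha\ ,\quad 2\eta^3-\beta\eta^5\ge\alpha\ ,\quad\eta^3+\eta^{-3}-\beta\eta\le\alpha\ ,\quad2\eta^{-1}-\beta\eta^{-5}\le\alpha\ .
\]
Combine the first inequality with the third, the first with the fourth, and the second with the third. With $z=\eta^2>1$, we obtain
\[
\beta\ge\frac{z^2}{z+1}\ ,\qquad\beta\le z(z-1)\ ,\qquad\beta\le\frac{z^2+z+1}{z^2(z+1)}\ .
\]
The first two bounds give $z^2\ge z+1>2$. The first and the last then give $z^4\le z^2+z+1\le2z^2$, so $z^2\le2$, a contradiction. \qed

\medskip\noindent
$\bullet$ \emph{Proof of Proposition \ref{pr:det}:}

For an extremal state $\sigma$ put $\ell(\sigma):=\dist(\sigma,X)$. By Lemma \ref{lem:dist}, $1\le\ell(\sigma)\le p$. Choose $j=j(\sigma)$ so that $\sigma^j$ is the next vertex on a shortest path in $G$ from $\sigma$ to $X$. Fix a positive integer $a$ with $\Gamma:=\eta^{a(p-1)}\ge3p\eta$. Then fix an odd $K\ge3$ with $2^p\eta^{1-K}\Gamma^p\le\frac13$, and put $K_\ell:=K+2a(p-\ell)$.

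Let $d^\sigma$ be the vector with coordinate $-\sigma_j$ at $j=j(\sigma)$, and $K_{\ell(\sigma)}\sigma_i$ at each $i\ne j$. For large odd $n$ these are distinct margin vectors, and $r_{pb}(d^\sigma)=f(\sigma^j)\ne f(\sigma)$. Define $r(d^\sigma):=f(\sigma)$ for every extremal $\sigma$, and $r:=r_{pb}$ elsewhere.

Put $q_\ell:=b(-1)\,b(K_\ell)^{p-1}$. By Lemma \ref{lem:tail}, $q_\ell=O(\varepsilon^p)$ and $q_\ell/q_{\ell+1}\to\Gamma$. By \eqref{eq:law}, $\PP_\tau(d^\sigma)$ equals $q_{\ell(\sigma)}$ if $\tau=\sigma$, equals $\eta\,q_{\ell(\sigma)}$ if $\tau=\sigma^{j(\sigma)}$, and is at most $\eta^{1-K}q_{\ell(\sigma)}$ for all other $\tau$.

Let $\tau$ be extremal and $\ell=\ell(\tau)$. At most $p$ extremal states $\sigma$ have $\sigma^{j(\sigma)}=\tau$, and all of them have $\ell(\sigma)=\ell+1$. Hence
\[
\frac{\err_\tau(r)-\err_\tau(r_{pb})}{q_\ell}\le-1+p\eta\,\frac{q_{\ell+1}}{q_\ell}+2^p\eta^{1-K}\max_{1\le i\le p}\frac{q_i}{q_\ell}\ .
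\]
The limit of the right side is at most $-\frac13$. So for large $n$ the error decreases strictly at every extremal state. At any other state it changes by $O(\varepsilon^p)$, which for large $n$ is less than the gap $(1-2\varepsilon)\varepsilon^{p-1}$ of Lemma \ref{lem:slack}. Both worst-case probabilities therefore decrease strictly. \qed

\end{document}
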